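# Worst-case complexity of multiobjective quasi-Newton methods: the cost of many objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the multiobjective BFGS, Huang BFGS (H-BFGS) and self-scaling BFGS (SS-BFGS) methods, which keep one matrix per objective, on unconstrained problems with $m$ smooth strongly convex objectives. The Hessians and initial matrices have spectra in $[\mu,L]$, we put $\kappa=L/\mu$, and worst cases are taken over all dimensions. Let $\psi=N/m+\ln(N+1)$. With the Armijo line search, $N$ iterations of BFGS or H-BFGS multiply a standard merit function by at most $4\kappa\exp(-c\psi/\kappa^4)$, where $c$ depends only on the parameters of the method. For $m\ge111$ and $\kappa\ge100$, we construct problems on which the factor is at least $\kappa^{-1}\exp(-C\psi/\kappa)$, with $C$ absolute. Thus, for fixed $\kappa\ge100$, the cost of high accuracy grows in proportion to $m$, and no linear rate holds uniformly in $m$. For SS-BFGS, with five objectives and a fixed large $\kappa$, a fixed relative accuracy can require arbitrarily many iterations. In all the examples the unit step minimizes every objective along the search direction, so the line search is not the cause.

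**Keywords** Quasi-Newton methods · Multiobjective optimization · Worst-case complexity · Armijo line search · Self-scaling

**Mathematics Subject Classification** 90C29 · 90C53 · 90C60

## 1 Introduction

Many decision problems involve several criteria, and one then looks for efficient solutions, at which no criterion can be improved without harming another. Such solutions can be computed by scalarization, if suitable parameters are known. Descent methods avoid these parameters by moving along directions that improve all objectives at once. Basic examples are the steepest descent method of Fliege and Svaiter (2000) and the Newton method of Fliege et al. (2009).

Qu et al. (2011) and Povalej (2014) replaced each Hessian in the Newton subproblem by a BFGS matrix. Morovati et al. (2018) added the self-scaling BFGS (SS-BFGS) and Huang BFGS (H-BFGS) updates, and compared the three methods with and without the Armijo line search. They observed slow convergence in the multiobjective case and attributed it to the Armijo rule, which must satisfy one inequality per objective. Their experiments favoured H-BFGS with the line search and SS-BFGS without it. Their convergence theorem assumes that the generated matrices stay close to the Hessians, so it cannot distinguish between the updates. This leaves three questions. How much do additional objectives cost? Is the line search responsible? Does the update matter?

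For one strongly convex objective, explicit global rates of BFGS were obtained by Rodomanov (2024) and Jin et al. (2024). Nocedal and Yuan (1993) proved convergence of SS-BFGS with Wolfe steps on one convex objective. For several strongly convex objectives, steepest descent has a linear rate independent of their number $m$ (Tanabe et al. 2023). The lower bounds of Sampaio (2025) are transferred from scalar problems. Chen et al. (2023) showed that differently scaled objectives can force short Armijo steps.

The closest work is that of Prudente and Souza (2022, 2024), who proved linear and, with Hölder continuous Hessians, superlinear convergence of multiobjective BFGS methods with Wolfe steps, without assumptions on the generated matrices. Their argument selects the iterations that are good, in the sense of Byrd and Nocedal (1989), for all $m$ matrices simultaneously. The rate is not explicit, and the angle bound supplied by this selection is exponentially small in $m$.

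We answer the three questions in the worst-case sense. We assume that the Hessians and initial matrices have spectra in $[\mu,L]$, put $\kappa=L/\mu$, and do not restrict the dimension. Accuracy is measured by the merit function of Sect. 2.

- With the Armijo rule, BFGS and H-BFGS reach relative accuracy $\delta$ in $O(m\kappa^4\ln(4\kappa/\delta))$ iterations. If all unit steps are accepted, $O(m\kappa\ln(1/\delta))$ iterations suffice (Theorem 1).
- For $m\ge111$ and $\kappa\ge100$, they can need $\Omega(m\kappa\ln(1/\delta))$ iterations as $\delta\to0$ (Theorem 2). This is $m$ times the bound for steepest descent. Uniformly in $m$, the error decays only like a power of the iteration count.
- For SS-BFGS with $m\ge5$ and sufficiently large $\kappa$, there is no iteration bound in terms of $m$, $\kappa$ and $\delta$ (Theorem 3).

The examples start from identity matrices, and their unit steps are exact line minimizers for all objectives. They therefore apply both with and without the line search.

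The upper bound uses the trace and determinant technique of Powell (1976) and Byrd and Nocedal (1989), geometric means as in Jin et al. (2024), and a fixed scalarization as in Prudente and Souza (2022). Its additional ingredient is a decrease estimate that needs a lower curvature bound for only one matrix at a time. The examples use one new coordinate per iteration, a classical device (Nesterov 2018) applied to scalar BFGS by Ding et al. (2026). They are built from pairs of objectives which store a large eigenvalue while they do not influence the direction, and then take turns in shortening the step.

Section 2 introduces the merit function and Sect. 3 states the methods. Section 4 proves the upper bounds. Section 5 constructs a family of test problems, from which Sect. 6 derives the lower bounds. Section 7 discusses the results and their limits.

## 2 Preliminaries

Norms are Euclidean, inequalities between vectors are componentwise, and $B\preceq C$ means that $C-B$ is positive semidefinite. We consider

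$$\min_{x\in\mathbb R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\tag{1}$$

where each $F_j$ is twice continuously differentiable. Throughout, we assume that the objectives and the initial matrices satisfy

$$\mu I\preceq\nabla^2F_j(x)\preceq LI,\qquad \mu I\preceq B_0^j\preceq LI,\qquad \mu>0,\quad\kappa=L/\mu.\tag{2}$$

For $\lambda$ in the unit simplex $\Sigma\subset\mathbb R^m$, we write $F_\lambda=\sum_j\lambda_jF_j$.

**Definition 1** A point $x$ is efficient if there is no $x'$ with $F(x')\le F(x)$ and $F(x')\ne F(x)$.

**Definition 2** (Tanabe et al. 2023) The merit function of Problem (1) is

$$u(x)=\max_{x'}\min_j\,\{F_j(x)-F_j(x')\}.$$

Thus $u(x)\ge0$ is the largest amount by which all objectives can be improved together.

**Lemma 1** *For every $x$ the following hold.*

1. *There are $\lambda\in\Sigma$ and a minimizer $x^*$ of $F_\lambda$ with $F(x^*)\le F(x)$ and $u(x)=F_\lambda(x)-F_\lambda(x^*)$.*
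2. *$\|\nabla F_\lambda(x)\|^2\ge2\mu u(x)$ for every $\lambda\in\Sigma$.*
3. *If $F(x')\le F(x)$, then $\|x-x'\|^2\le8u(x)/\mu$.*

*Proof* Let $x^*$ attain the maximum in Definition 2. Its optimality condition gives $\lambda\in\Sigma$, supported on the indices attaining the minimum, with $\nabla F_\lambda(x^*)=0$. This proves Part 1. Part 2 follows from
$$u(x)\le F_\lambda(x)-\min F_\lambda\le\|\nabla F_\lambda(x)\|^2/(2\mu).$$
For Part 3, strong convexity gives $F_j(\frac{x+x'}2)\le F_j(x)-\frac\mu8\|x-x'\|^2$ for all $j$. □

In particular, $u(x)=0$ exactly when $x$ is efficient.

## 3 Quasi-Newton optimization methods

### 3.1 Updating formulas for a single objective

For an objective $f$ and a step $s=x^+-x$, put $y=\nabla f(x^+)-\nabla f(x)$. All three updates have the form

$$B^+=\tau\left(B-\frac{Bss^TB}{s^TBs}\right)+\omega\,\frac{yy^T}{s^Ty}.\tag{3}$$

BFGS has $\tau=\omega=1$. SS-BFGS (Oren and Luenberger 1974) has $\tau=s^Ty/s^TBs$ and $\omega=1$. H-BFGS, with the safeguard $\varepsilon\in(0,1)$ of Zhang and Xu (2001), has $\tau=1$ and

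$$\omega=\max\Big\{\varepsilon,\,1+\frac{\theta}{s^Ty}\Big\},\qquad\theta=6\big(f(x)-f(x^+)\big)+3\big(\nabla f(x)+\nabla f(x^+)\big)^Ts.\tag{4}$$

Convexity gives $\theta\le3s^Ty$, so $\varepsilon\le\omega\le4$. For BFGS we set $\varepsilon=1$. Under (2), each update preserves positive definiteness.

### 3.2 The multiobjective methods

At $x_k$, define the models $q_k^j(d)=\nabla F_j(x_k)^Td+\frac12d^TB_k^jd$ and put

$$d_k=\arg\min_d\max_jq_k^j(d),\qquad\alpha_k=\max_jq_k^j(d_k)\le0.\tag{5}$$

By the Karush–Kuhn–Tucker conditions, $d=d_k$ if and only if some $\lambda\in\Sigma$, supported on the indices maximizing $q_k^j(d)$, satisfies

$$\sum_j\lambda_j\big(\nabla F_j(x_k)+B_k^jd\big)=0.\tag{6}$$

In that case $2|\alpha_k|=\sum_j\lambda_jd_k^TB_k^jd_k$.

**Algorithm 1 (with the Armijo line search).** Choose $x_0$, the matrices $B_0^j$ and $\sigma\in(0,1)$. For $k=0,1,\dots$:

1. Solve (5), and stop if $\alpha_k=0$.
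2. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$F_j(x_k+td_k)\le F_j(x_k)+\sigma t\alpha_k\quad\text{for all }j.\tag{7}$$
3. Set $x_{k+1}=x_k+t_kd_k$, and update each $B_k^j$ by (3) with $f=F_j$.

**Algorithm 2 (without a line search).** Proceed as in Algorithm 1, with $t_k=1$ for all $k$.

Morovati et al. (2018) use $B_0^j=I$ and omit the test (7) at $k=0$. We apply it at every iteration, which makes no difference in our examples.

## 4 Convergence analysis

This section concerns Algorithm 1 with BFGS or H-BFGS. We assume that at least $N\ge1$ iterations are performed, and put

$$\psi=\frac Nm+\ln(N+1).\tag{8}$$

We also use

$$\beta_k^j=\frac{d_k^TB_k^jd_k}{\|d_k\|^2},\qquad\xi_k^j=\frac{\beta_k^j}{\beta_k^j+L},\qquad\eta_k^j=\frac{\|B_k^jd_k\|^2}{d_k^TB_k^jd_k},\qquad\eta_k=\max_j\eta_k^j.$$

**Lemma 2** *Let $\xi=\varepsilon/(30\kappa^2)$. Then $\sum_{k<N}\eta_k\le5mLN$. Moreover, for every $j$ we have $\prod_{k<N}\xi_k^j\ge\xi^N$ and*

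$$\sum_{k<N}\frac{\xi_k^j}{\eta_k}\ge\frac{\xi\psi}{9L},\qquad\sum_{k<N}\frac1{\eta_k}\ge\frac{\psi}{9L}.\tag{9}$$

*Proof* Fix $j$. Summing (3) gives $B_N^j=B_0^j+Y-Z$, where $Y$ and $Z$ are positive semidefinite and have rank at most $N$. Here $\operatorname{tr}Z=\sum_{k<N}\eta_k^j$, and $\operatorname{tr}Y\le4LN$ because $\|y\|^2\le Ls^Ty$. The same decomposition at index $k$ shows that $\eta_k\le L(1+4k)$.

We have $Z\preceq B_0^j+Y$. Taking traces over the range of $Z$ gives $\sum_{k<N}\eta_k^j\le5LN$. Summing over $j$ proves the first assertion.

The matrix $(B_0^j)^{-1}Y$ has at most $N$ nonzero eigenvalues, all positive, with sum at most $4\kappa N$. Hence $\det B_N^j/\det B_0^j\le(5\kappa)^N$. Update $k$ multiplies the determinant by $\omega s^Ty/s^TBs\ge\varepsilon\mu/\beta_k^j$, so
$$\prod_{k<N}\beta_k^j\ge\Big(\frac{\varepsilon\mu}{5\kappa}\Big)^N.$$
Since $\beta_k^j\le\eta_k^j$, the inequality of arithmetic and geometric means gives $\prod_{k<N}(\beta_k^j+L)\le(6L)^N$. The bound on $\prod\xi_k^j$ follows.

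The same inequality of means now shows that the first sum in (9) is at least $\xi N/(5mL)$. Applied to each $N'\le N$, it also gives $\sum_{k<N'}\xi_k^j\ge\xi N'$. Summation by parts then yields
$$\sum_{k<N}\frac{\xi_k^j}{\eta_k}\ge\frac1{4L}\sum_{k<N}\frac{\xi_k^j}{k+1}\ge\frac{\xi}{4L}\ln(N+1).$$
Combining the two bounds with weights $5/9$ and $4/9$ proves the first part of (9). The second is obtained by replacing $\xi_k^j$ and $\xi$ by $1$. □

In the next lemma, the decrease of $F_j$ does not depend on the small eigenvalues of the other matrices, even though these may force a very small $t_k$.

**Lemma 3** *For all $k$ and $j$,*
$$|\alpha_k|\ge\frac{\mu\,u(x_k)}{\eta_k},\qquad F_j(x_k)-F_j(x_{k+1})\ge\frac{\sigma(1-\sigma)}4\,\xi_k^j\,|\alpha_k|.$$

*Proof* With $\lambda$ from (6), Lemma 1 and convexity of the squared norm give
$$2\mu u(x_k)\le\|\nabla F_\lambda(x_k)\|^2\le\sum_j\lambda_j\|B_k^jd_k\|^2\le2\eta_k|\alpha_k|.$$
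From (2) and $q_k^j(d_k)\le\alpha_k$ we obtain, for $t>0$,

$$F_j(x_k+td_k)-F_j(x_k)\le t\alpha_k-\frac t2(\beta_k^j-Lt)\|d_k\|^2.\tag{10}$$

Thus (7) holds whenever $Lt\|d_k\|^2\le2(1-\sigma)|\alpha_k|$, and

$$t_k\ge\min\Big\{1,\frac{(1-\sigma)|\alpha_k|}{L\|d_k\|^2}\Big\}.\tag{11}$$

If $t_k\ge\xi_k^j/2$, the second assertion follows from (7). Otherwise $t_k<1$ and $Lt_k\le\beta_k^j/2$. By (10) and (11), the decrease is then at least
$$\tfrac14t_k\beta_k^j\|d_k\|^2\ge\frac{(1-\sigma)\beta_k^j}{4L}|\alpha_k|\ge\frac{1-\sigma}4\,\xi_k^j|\alpha_k|.\qquad\square$$

**Theorem 1** *Under (2), Algorithm 1 with BFGS or H-BFGS has the following properties.*

1. *In every dimension,*
$$u(x_N)\le4\kappa\exp\Big(-\frac{\varepsilon\sigma(1-\sigma)}{4320\,\kappa^4}\,\psi\Big)u(x_0).\tag{12}$$
2. *If $t_k=1$ for all $k<N$, then*
$$u(x_N)\le\exp\Big(-\frac{\sigma}{9\kappa}\,\psi\Big)u(x_0).\tag{13}$$
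3. *The average number of trial steps in the first $N$ iterations is at most*
$$19+\log_2\frac{m\kappa^6}{(1-\sigma)\varepsilon^2}.$$

*Proof* Take $\lambda$ and $x^*$ from Part 1 of Lemma 1 at the last iterate $x_N$. Put $\Phi_k=F_\lambda(x_k)-F_\lambda(x^*)$ and $\xi_k=\sum_j\lambda_j\xi_k^j$. For $k\le N$ we have $F(x^*)\le F(x_N)\le F(x_k)$, so Lemma 1 gives

$$0\le\Phi_k\le\tfrac L2\|x_k-x^*\|^2\le4\kappa u(x_k),\qquad\Phi_N=u(x_N).\tag{14}$$

By Lemma 3,
$$\Phi_{k+1}\le\Big(1-\frac{\sigma(1-\sigma)\mu}{16\kappa}\,\frac{\xi_k}{\eta_k}\Big)\Phi_k.$$
Since $\lambda$ does not depend on $k$, (9) gives $\sum_{k<N}\xi_k/\eta_k\ge\xi\psi/(9L)$. Together with (14), this proves (12).

If $t_k=1$, then (7) and Lemma 3 give
$$u(x_{k+1})\le u(x_k)-\sigma|\alpha_k|\le(1-\sigma\mu/\eta_k)u(x_k).$$
Now (13) follows from (9).

For Part 3, the inequalities $\sum_j\lambda_jq_k^j(d_k)<0$ and $\beta_k^j\ge L\xi_k^j$ imply $L\xi_k\|d_k\|\le2\|\nabla F_\lambda(x_k)\|$. Also $\|\nabla F_\lambda(x_k)\|^2\le2L\Phi_k\le8L\kappa u(x_k)$. Hence (11) and Lemma 3 yield
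$$\frac1{t_k}\le\frac{32\kappa(\eta_k+L)}{(1-\sigma)\mu\,\xi_k^2}.$$
By Lemma 2 and concavity of the logarithm, the geometric mean of the $\xi_k$ is at least $\xi$, and that of the $\eta_k+L$ is at most $6mL$. The geometric mean of the $1/t_k$ is therefore at most $2^{18}m\kappa^6/((1-\sigma)\varepsilon^2)$. Iteration $k$ uses $1+\log_2(1/t_k)$ trials, which completes the proof. □

**Corollary 1** *Under the assumptions of Theorem 1, an infinite sequence of iterates converges R-linearly to an efficient solution.*

*Proof* By Lemma 1, $\|x_k-x_N\|^2\le8u(x_N)/\mu$ for $k\ge N$. So (12) gives R-linear convergence to a point $\bar x$. Since $F(\bar x)\le F(x_N)$, we have $u(\bar x)\le u(x_N)\to0$. □

**Remark 1** The multiobjective Wolfe conditions with constants $c_1<c_2$, used by Prudente and Souza (2022), imply (7) with $\sigma=c_1$ and (11) with $1-c_2$ in place of $1-\sigma$. Hence (12) also holds for Wolfe steps, with $c_1(1-c_2)$ in place of $\sigma(1-\sigma)$.

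**Remark 2** Steepest descent with unit steps corresponds to $B_k^j\equiv LI$. The first estimate of Lemma 3 and (10) then give the known bound $u(x_N)\le(1-1/\kappa)^Nu(x_0)$, for every $m$.

## 5 Construction of test problems

We first prescribe the iterates and gradients, and then find functions that realize them. From now on $\mu=\frac12$ and $B_0^j=I$. We call $f$ *admissible* if it is of class $C^\infty$ and $\frac12I\preceq\nabla^2f\preceq LI$.

### 5.1 Interpolation

**Lemma 4** *Let $L>\frac12$, and let $(x_l,g_l,f_l)$ be finitely many triples. Suppose that for all $i\ne l$, with $\Delta=x_i-x_l$,*

$$f_i-f_l-g_l^T\Delta-\tfrac14\|\Delta\|^2>\frac{\|g_i-g_l-\frac12\Delta\|^2}{2L-1}.\tag{15}$$

*Then some admissible $f$ has $f(x_l)=f_l$ and $\nabla f(x_l)=g_l$ for all $l$.*

*Proof* Put $L'=L-\frac12$. By Taylor et al. (2017, Theorem 4), a finite set of data satisfying
$$f_i-f_l-g_l^T(x_i-x_l)\ge\|g_i-g_l\|^2/(2L')\quad\text{for all }i,l$$
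is interpolated by a convex function with $L'$-Lipschitz gradient. After subtracting the values and gradients of $\frac14\|x\|^2$, our data satisfy these inequalities strictly for $i\ne l$.

Surround each $x_l$ by a small simplex containing it in the interior. Give its vertices the values and gradient of the affine function $f_l+g_l^T(x-x_l)$. The enlarged data still satisfy the inequalities. By convexity, an interpolant equals the corresponding affine function on each simplex.

Convolution with a smooth radial probability kernel of small support therefore preserves the data at the $x_l$. It also preserves convexity and the Lipschitz constant of the gradient. Finally, add back $\frac14\|x\|^2$. □

### 5.2 Pairs of objectives

Let $b_0,\dots,b_N$ be the standard basis of $\mathbb R^{N+1}$. Let $E_l$ be the span of $b_l,\dots,b_N$, and let $I_l$ be the orthogonal projector onto it. Given $h_0,\dots,h_N>0$, put
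$$s_l=h_lb_l,\qquad x_l=-(s_l+\dots+s_N),\qquad x_{N+1}=0.$$

A *pair* is specified by a matrix $\Gamma=\operatorname{diag}(\gamma_0,\dots,\gamma_N)$ with $3\le\gamma_l\le\bar\gamma$, and by vectors $e_l\in E_{l+1}$ with $e_N=e_{N+1}=0$. It consists of two functions $F^\pm$ such that

$$F^\pm(x_l)=\tfrac12x_l^T\Gamma x_l,\qquad\nabla F^\pm(x_l)=\Gamma x_l\pm e_l\qquad(0\le l\le N+1).\tag{16}$$

**Lemma 5** *Admissible functions satisfying (16) exist if, for all $i$ and $l$,*

$$|e_l^T(x_i-x_l)|\le\tfrac12\|x_i-x_l\|^2,\qquad\|e_i-e_l\|\le H\|x_i-x_l\|,\tag{17}$$

*where $2L-1>\frac43(\bar\gamma-\frac12+H)^2$.*

*Proof* The left side of (15) equals $\frac12\Delta^T\Gamma\Delta\mp e_l^T\Delta-\frac14\|\Delta\|^2$, which is at least $\frac34\|\Delta\|^2$. The numerator on the right is at most $(\bar\gamma-\frac12+H)^2\|\Delta\|^2$. □

We describe the matrices of a pair through the Schur complement
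$$S_l(C)=C-\frac{Cb_lb_l^TC}{b_l^TCb_l}.$$
It has the following elementary properties.

- **(S1)** If $P$ is symmetric and $Pb_l=0$, then $S_l(C+P)=S_l(C)+P$.
- **(S2)** If $I_l\preceq C\preceq cI_l$, then $I_{l+1}\preceq S_l(C)\preceq cI_{l+1}$.
- **(S3)** If $\chi>0$, $\pi\ge0$ and $w\in E_{l+1}$, then
$$S_l\big(\chi b_lb_l^T+\pi(b_l+w)(b_l+w)^T\big)=\frac{\chi\pi}{\chi+\pi}\,ww^T.$$

**Lemma 6** *Let $B_l^\pm$ be obtained by applying one of the three updates to the data (16) along $x_0,\dots,x_N$. Then $C_l=I_lB_l^\pm I_l$ does not depend on the sign, and*
$$\tfrac12(B_l^++B_l^-)s_l=C_ls_l.$$
*With $z_l=e_{l+1}-e_l$ and $\beta_l=b_l^TC_lb_l$, we have*

$$C_0=I,\qquad C_{l+1}=\tau_lS_l(C_l)+\frac{z_lz_l^T}{\gamma_lh_l^2},\tag{18}$$

*where $\tau_l=1$ for BFGS and H-BFGS, and $\tau_l=\gamma_l/\beta_l$ for SS-BFGS.*

*Proof* The gradient differences are $y_l^\pm=\gamma_ls_l\pm z_l$, with $z_l\in E_{l+1}$. Thus $s_l^Ty_l^\pm=\gamma_lh_l^2$. In (4), $\theta=3\gamma_lh_l^2-3\gamma_lh_l^2=0$, so $\omega=1$.

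Let $J_l=2I_l-I$. We claim that $B_l^-=J_lB_l^+J_l$, which is clear for $l=0$. If it holds for $l$, both matrices have the same $\tau_l$, and
$$S_l(B_l^-)=J_lS_l(B_l^+)J_l=J_{l+1}S_l(B_l^+)J_{l+1}.$$
Here we used $J_lb_l=b_l$ and $S_l(B_l^+)b_l=0$. Since $J_{l+1}y_l^+=-y_l^-$, the claim follows for $l+1$.

The claim implies the first two assertions. Multiplying (3) on both sides by $I_{l+1}$ gives (18). □

We call a pair *active* at $l$ if $C_ls_l=-\Gamma x_l$. This implies $\beta_l=\gamma_l$.

### 5.3 The complete problem

One further objective $f^\circ$ produces the first step. Assume that $h_0\ge2\bar\gamma\|x_1\|$ and $L>\bar\gamma$, and prescribe
$$f^\circ(x_0)=\tfrac{\bar\gamma}2\|x_1\|^2+\tfrac12h_0^2,\qquad\nabla f^\circ(x_0)=-s_0,$$
$$f^\circ(x_l)=\tfrac{\bar\gamma}2\|x_l\|^2,\qquad\nabla f^\circ(x_l)=\bar\gamma x_l\qquad(1\le l\le N+1).$$

For two nonzero indices, (15) follows from $L>\bar\gamma$. If one index is zero, its left side is at least $\frac14h_0^2-\bar\gamma\|x_1\|^2\ge\frac16h_0^2$. The numerator on the right is then at most $\frac14h_0^2+\bar\gamma^2\|x_1\|^2\le\frac12h_0^2$, while $2L-1>5$. Hence an admissible $f^\circ$ exists.

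We take $(\gamma^*,\bar\gamma)=(3,3)$ for BFGS and H-BFGS, and $(\gamma^*,\bar\gamma)=(30,60)$ for SS-BFGS.

**Lemma 7** *Let the objectives be $f^\circ$ and some admissible pairs, possibly with repetitions. Suppose that at each $1\le l<N$ one pair is active and has $\gamma_l=\gamma^*$, while every other pair satisfies*
$$\gamma_l\ge\gamma^*,\qquad\beta_l\le2\gamma_l-\gamma^*.$$
*Then Algorithms 1 and 2 generate $x_0,\dots,x_N$ with unit steps, and each step minimizes every objective on its line. Moreover, $u=\min_jF_j$.*

*Proof* At $l=0$, the vector $s_0$ minimizes the model of $f^\circ$, with value $-\frac12h_0^2$. The other models have the smaller values $(\frac12-\gamma_0)h_0^2$ there. Thus $d_0=s_0$, and every objective decreases by at least $|\alpha_0|$.

For $f^\circ$, the first update has $y=s_0+\bar\gamma x_1$ and $\tau=\omega=1$. So the matrix $C_1=I_1+\bar\gamma^2x_1x_1^T/h_0^2$ of $f^\circ$ lies between $I_1$ and $\frac54I_1$. Afterwards (18) applies with $z_l=0$ and $\gamma_l=\bar\gamma$. By (S2), $C_l$ is a positive multiple of a matrix between $I_l$ and $\frac54I_l$. The multiple is $1$ for BFGS and H-BFGS, and at most $\bar\gamma$ for SS-BFGS. In each case $\beta_l\le2\bar\gamma-\gamma^*$.

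Now suppose that $x_l$ has been reached, with $1\le l<N$. Each model has the value $(\frac12\beta_l-\gamma_l)h_l^2\le-\frac12\gamma^*h_l^2$ at $s_l$, with equality for the active pair. By Lemma 6, (6) holds with weight $\frac12$ on each member of that pair. Hence $d_l=s_l$. Each objective decreases by $\frac12\gamma_lh_l^2\ge|\alpha_l|$, so (7) accepts $t=1$.

All gradients at $x_{l+1}$ are orthogonal to $s_l$, so the steps are exact line minimizers. Finally, every objective attains its minimum $0$ at the origin, which gives $u=\min_jF_j$. □

## 6 Worst-case results

### 6.1 The BFGS and H-BFGS methods

**Theorem 2** *Let $m\ge111$, $\kappa\ge100$ and $N\ge1$. There are $m$ objectives of class $C^\infty$ on $\mathbb R^{N+1}$, satisfying (2) with $B_0^j=I$, and a point $x_0$ with $u(x_0)>0$, such that Algorithms 1 and 2 with BFGS or H-BFGS give*

$$u(x_N)\ge\frac1\kappa\exp\Big(-\frac{16500}{\kappa}\,\psi\Big)u(x_0).\tag{19}$$

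*All $N$ steps are unit steps and minimize every objective along the search direction.*

*Proof* **Step 1: the iterates.** Let $K=\kappa/50\ge2$, so that $L=25K$. We use $p=\lfloor(m-1)/2\rfloor\ge55$ pairs, all with $\Gamma=3I$, and one or two copies of $f^\circ$. Put
$$n_k=\min\{k,p\}-1,\qquad K_k=K\max\{1,n_k/54\}.$$
Define $X_1=1$ and $X_{k+1}=(1-1/K_k)X_k$, and set
$$h_0^2=54K,\qquad h_k^2=X_k/K_k\quad(1\le k<N),\qquad h_N^2=X_N.$$
Then $\|x_k\|^2=X_k$ for $1\le k\le N$. Also $h_0>h_1>\dots>h_{N-1}$ and $h_0\ge6\|x_1\|$.

**Step 2: the pairs.** Assign to each pair the indices $1\le k<N$ in one residue class modulo $p$, and fix a pair. For each of its indices $k$, let
$$W_k=\{0\}\ \text{ if }n_k<54,\qquad W_k=\{k-n_k,\dots,k-1\}\ \text{ otherwise}.$$
These sets are disjoint and contain none of the assigned indices. Put
$$e_l=(-1)^lc_kh_lw_k\qquad(l\in W_k),$$
and $e_l=0$ elsewhere. The numbers $c_k>0$ and unit vectors $w_k\in E_k$ will be chosen successively.

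For $\max\{0,k-p\}\le l<k$, the vector $z_l$ is a multiple of $w_k$. The corresponding last terms of (18) therefore add up to a matrix $\Lambda_kw_kw_k^T$, where $\Lambda_k$ is proportional to $c_k^2$. The alternating signs give $\|z_l\|\ge\|e_l\|$ for $l\in W_k$, so
$$\Lambda_k\ge|W_k|\,c_k^2/3.$$

By (S1), these terms pass unchanged through the updates before index $k$. We show inductively that

$$C_l=I_l+\pi_l\frac{x_lx_l^T}{h_l^2}+P_l\qquad(l<N),\tag{20}$$

where $0\le\pi_l<2$, and $\pi_l<1$ at the assigned indices. Here $P_l$ is the part of $\Lambda_kw_kw_k^T$ accumulated so far for the next assigned index $k\ge l$. It is zero if there is no such index.

Initially $\pi_0=0$. At an unassigned index $l$ we have $\beta_l=1+\pi_l<3$. If $l+1<N$, then (S1) and (S3) give
$$\pi_{l+1}=\frac{h_{l+1}^2}{h_l^2}\,\frac{\pi_l}{1+\pi_l}<1.$$

At an assigned index $k$, the number $\pi_k$ does not depend on $c_k$ or $w_k$. Put $\zeta=3-\pi_k\in(2,3]$ and $v=\zeta x_k+s_k$, and choose $w_k$ and $c_k$ so that
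$$\Lambda_kw_kw_k^T=\frac{vv^T}{(\zeta-1)h_k^2}.$$
Since $v^Ts_k=-(\zeta-1)h_k^2$, we get $C_ks_k=s_k-\pi_kx_k-v=-3x_k$. The pair is thus active at $k$. Moreover,
$$S_k(C_k)=I_{k+1}+\Big(\pi_k+\frac{\zeta^2}{\zeta-1}-3\Big)\frac{x_{k+1}x_{k+1}^T}{h_k^2}.$$
The bracket equals $\zeta/(\zeta-1)\in(0,2)$, and $k+1$ is unassigned. This completes the induction and verifies the conditions on $\gamma_l$ and $\beta_l$ in Lemma 7.

**Step 3: existence of the functions.** Since $\|v\|\le\zeta\|x_k\|$, we have $\Lambda_k\le\zeta^2K_k/(\zeta-1)\le4.5K_k$. Consequently $c_k^2\le13.5K_k/|W_k|$, that is,
$$\|e_0\|\le\sqrt{13.5K}\,h_0,\qquad\|e_l\|\le\tfrac12\sqrt K\,h_l\quad(l\ge1).$$
For $l<N$ and $i\ne l$ we have $\|x_i-x_l\|\ge h_l$. So the second condition of (17) holds with $H=4.2\sqrt K$.

For the first condition, let $l\in W_k$. The inner product vanishes if $i\le k$. If $i>k$, put $X=\|x_i-x_{k+1}\|^2$. Then
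$$\frac{|v^T(x_i-x_l)|}{\|x_i-x_l\|^2}=\frac{(\zeta-1)h_k^2+\zeta X}{\|x_{k+1}-x_l\|^2+X}.$$
This increases with $X$, because $\|x_{k+1}-x_l\|\ge h_k$. It therefore suffices to consider $x_i=0$, where
$$\frac{|e_l^Tx_l|}{\|x_l\|^2}\le\frac{\|e_l\|\,\|x_k\|}{\|x_l\|^2}.$$
The right side is at most $\sqrt{13.5K}/h_0=\frac12$ for $l=0$, and at most $\frac12\sqrt{K/K_l}\le\frac12$ for $l\ge1$.

Finally, $\frac43(2.5+4.2\sqrt K)^2\le48K<2L-1$. Hence Lemmas 5 and 7 apply.

**Step 4: the error.** We have $u(x_0)\le f^\circ(x_0)=\frac32+27K\le\frac32\kappa$ and $u(x_N)=\frac32X_N$. Since $p\ge m/3$,
$$\sum_{k=1}^{N-1}\frac1{K_k}\le\frac{55}K\sum_{k=1}^{N-1}\frac1{\min\{k,p\}}\le\frac{55}K\Big(2\ln N+\frac{3N}m\Big)\le\frac{165\,\psi}K.$$
As $K_k\ge2$, we have $1-1/K_k\ge\exp(-2/K_k)$. Thus $X_N\ge\exp(-330\psi/K)$, which proves (19). □

For fixed $\kappa$, the exponents in (12) and (19) have the same order in both $N$ and $m$. For runs in which the unit steps are accepted, (13) and (19) also agree in $\kappa$. Taking $m\ge N$ in (19) shows that, uniformly in $m$, no decay faster than a power of $N$ can be guaranteed.

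### 6.2 The SS-BFGS method

Under BFGS, a stored eigenvalue grows at most linearly with the number of iterations. Self-scaling allows exponential growth. To exploit this, we encode the whole history of a pair in one matrix.

**Lemma 8** *Given $v_l\in E_{l+1}$ for $0\le l<N$, define*
$$M_0=I+\sum_lv_lv_l^T,\qquad M_{l+1}=S_l(M_l),\qquad\rho_l=b_l^TM_lb_l.$$
*Then $\rho_l\ge1$. For the pair with*
$$z_l=\frac{\gamma_lh_l}{\sqrt{\rho_l}}\,v_l,\qquad e_l=-\sum_{j=l}^{N-1}z_j,$$
*the SS-BFGS update gives*

$$C_lb_l=\frac{\gamma_{l-1}}{\rho_{l-1}}\,M_lb_l\qquad(1\le l\le N).\tag{21}$$

*Proof* The bound $\rho_l\ge1$ follows from (S2). Put $G_l=M_l-\sum_{j\ge l}v_jv_j^T$. Then $G_0=I$ and $G_lb_l=M_lb_l$, and (S1) gives $G_{l+1}=S_l(G_l)+v_lv_l^T$. If $C_l$ is a positive multiple of $G_l$, then (18) becomes $C_{l+1}=(\gamma_l/\rho_l)G_{l+1}$. The result follows by induction. □

**Theorem 3** *There are absolute constants $\kappa_0$ and $\delta_0>0$ with the following property. For every $m\ge5$ and $N\ge1$, there are $m$ objectives of class $C^\infty$ in dimension $O(N)$, satisfying (2) with $\kappa=\kappa_0$ and $B_0^j=I$, and a point $x_0$, such that Algorithms 1 and 2 with SS-BFGS give*
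$$u(x_N)\ge\delta_0\,u(x_0)>0.$$
*All $N$ steps are unit steps and minimize every objective along the search direction.*

*Proof* We use $f^\circ$ and two pairs, repeating $f^\circ$ if $m>5$.

**Step 1: the schedule.** Let $D=10^6$, and define $r\in(0,1)$ by $r^{10D}=\frac14$. We shall choose an integer $D'\ge8$, an even integer $T>4D'+2D$ and a number $R\ge120$. They are taken sufficiently large in this order, independently of $N$.

Since $u$ decreases along the run to be constructed, we may enlarge $N$ so that $N/T$ is a power of two greater than one. Set
$$h_N=1,\qquad h_l=r^l\quad(T\le l<N),\qquad h_l=R\|x_{l+1}\|\quad(l=T-1,\dots,0).$$
Then $h_{l+1}\le rh_l$ for $l<N-1$.

Assign the phases $[1,T),[T,2T),[2T,4T),\dots,[N/2,N)$ alternately to the two pairs. Fix one pair, and call an index *idle* if it lies in a phase of the other pair. Put $\gamma_0=3$, put $\gamma_l=30$ in the pair's own phases, and put $\gamma_l=60$ otherwise. Define
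$$a_l=-\frac{\Gamma x_l}{\gamma_lh_l},\qquad\phi_l=\frac{\gamma_{l+1}h_{l+1}}{\gamma_lh_l},\qquad\text{so that}\quad a_l=b_l+\phi_la_{l+1}.$$

We shall make the pair active in its own phases, and ensure that $\rho_l\le\frac32\rho_{l-1}$ at idle indices. By (21), the latter gives $\beta_l\le90$, as Lemma 7 requires.

**Step 2: the matrix $M_0$.** Before each own phase $[A,2A)$ with $A\ge T$, the indices in $[A/2,A)$ are idle. Define

$$\chi_i=r^{-10(i-A/2-D)}\quad(A/2+D\le i\le A-2D'),\qquad\chi_{A-8+j}=(3/2)^j\quad(1\le j\le7).\tag{22}$$

Put $\chi_i=1$ at all other idle indices. Consecutive idle indices then satisfy $\chi_{i+1}\le\frac32\chi_i$. We take
$$M_0=I+\sum_{i\text{ idle}}(\chi_i-1)b_ib_i^T+\sum_{\text{own phases}}Q,$$
where the matrix $Q$ of a phase $[A,A')$ has range in $E_A$ and is defined below. By (S1), a term with range in $E_i$ has no effect before index $i$. We omit such terms until they are reached.

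We have $\rho_0=1$. At an idle index $l$, the matrix will have the form
$$M_l=I_l+\pi_la_la_l^T+(\chi_l-1)b_lb_l^T,\qquad0\le\pi_l\le8,$$
and at the start of an own phase the form $I_A+\pi_Aa_Aa_A^T+Q$. Initially $\pi_1=0$.

At an idle index, $\rho_l=\chi_l+\pi_l$, and (S3) preserves the form with $0\le\pi_{l+1}\le\phi_l^2\pi_l$. If $l+1$ is also idle, then $\phi_l\le1$, and hence $\rho_{l+1}\le\frac32\rho_l$. If $l+1=A$ starts an own phase, then $\phi_l\le\frac12$, and hence $\pi_A\le2$.

For an own phase $[A,A')$, put $\rho=30\rho_{A-1}/\gamma_{A-1}$ and $\bar a=\phi_{A'-1}a_{A'}$. If $A=1$, then $\rho=10$. Otherwise $\rho=\frac12((3/2)^7+\pi_{A-1})$. In both cases $8\le\rho\le13$. With sums over $A\le k<A'$, define

$$Q=\rho\sum_ka_ka_k^T+2\bar a\bar a^T-\sum_kb_kb_k^T-\pi_Aa_Aa_A^T.\tag{23}$$

We have $b_kb_k^T\preceq2a_ka_k^T+2\phi_k^2a_{k+1}a_{k+1}^T$, and $\phi_k\le1$ for $k<A'-1$. Therefore
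$$Q\succeq(\rho-4-\pi_A)\sum_ka_ka_k^T\succeq2\sum_ka_ka_k^T.$$
With this choice,
$$M_A=\rho\sum_ka_ka_k^T+2\bar a\bar a^T+I_{A'}.$$

Since $a_k\in b_k+E_{k+1}$, we have $M_kb_k=\rho a_k$ throughout the phase, and $S_k$ simply removes the term $\rho a_ka_k^T$. By (21), $C_ks_k=30h_ka_k=-\Gamma x_k$, so the pair is active.

If $A'<N$, the next idle stretch starts with $\pi_{A'}=2\phi_{A'-1}^2\le8$ and $\chi_{A'}=1$. Thus $\rho_{A'}\le9\le\frac32\rho$, which completes the induction.

**Step 3: the vectors $v_l$.** We must write $M_0-I$ as $\sum_lv_lv_l^T$, with one vector $v_l\in E_{l+1}$ per index. The range of $Q$ lies in the span of the orthogonal vectors $b_A,\dots,b_{A'-1},\bar a$.

For the phase $[1,T)$, Cholesky factorization in this basis gives $Q=\sum_{i=1}^Tp_ip_i^T$ with $p_i\in E_i$. Here $\|a_k\|^2\le2$ and $\|\bar a\|\le1$, so $\|p_i\|^2\le\operatorname{tr}Q\le20T$.

For a later phase $[A,2A)$, the $a_k$ and $\bar a$ have nonzero last coordinates. In particular $b_N^TQb_N>0$, and we put
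$$w=\frac{Qb_N}{\sqrt{b_N^TQb_N}}.$$
The matrix $Q-ww^T$ is positive semidefinite and annihilates $b_N$. Its range therefore lies in the span of $b_A,\dots,b_{2A-1}$. For $y$ in this span, $a_k^Ty=\sum_{i\ge k}r^{i-k}y_i$ and $\bar a^Ty=0$. Hence (23) gives $\|Q-ww^T\|\le13/(1-r)^2$. Cholesky factorization now yields
$$Q=ww^T+\sum_{i=A}^{2A-1}p_ip_i^T,\qquad p_i\in\operatorname{span}\{b_i,\dots,b_{2A-1}\},\qquad\|p_i\|\le\frac4{1-r}.$$
Furthermore, $\|x_T\|^2\le1+1/(1-r^2)$, $\|a_k\|\le2\|x_T\|r^{-k}$ and $\|\bar a\|\le2\|x_T\|r^{-2A}$. Thus $\|w\|^2\le\operatorname{tr}Q\le c_rr^{-4A}$, where $c_r$ depends only on $r$.

We use four types of vectors, and bound each by $\|z_l\|\le60h_l\|v_l\|/\sqrt{\rho_l}$.

(a) For $A/2+D\le i\le A-2D'$, set $v_{i-D}=\pm\sqrt{\chi_i-1}\,b_i$, with signs chosen in Step 4. Since $\rho_{i-D}\ge\chi_{i-D}\ge\chi_i/4$, these have $\|z_l\|\le120h_l$.

(b) Set $v_{A-2D'}=w$. By (22), $\rho_{A-2D'}\ge r^{-5A+20D'+10D}$, so
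$$\|w\|^2/\rho_{A-2D'}\le c_r\,r^{A-20D'-10D}.$$
For sufficiently large $T$, these vectors have $\|z_l\|\le\frac18(1-r)h_l$.

(c) Set $v_{i-D'}=\sqrt{\chi_i-1}\,b_i$ for $A-7\le i<A$, and $v_{i-D'}=p_i$ for $A\le i<2A$. These have $\|z_l\|\le300h_l/(1-r)$ and $z_l\in\operatorname{span}\{b_{l+D'},\dots,b_{N-1}\}$.

(d) If $[1,T)$ is an own phase, set $v_{i-1}=p_i$ for $1\le i\le T$. These have $\|z_l\|\le60\sqrt{20T}\,h_l$.

The indices used for a phase $[A,2A)$ are distinct and lie in $[A/2,2A)$. Those in (d) lie in $[0,T)$. Since the phases alternate, no index is used twice. All remaining $v_l$ are zero.

**Step 4: existence of the functions.** We have $\|z_l\|\le H'h_l$ with $H'$ independent of $N$. For $l<i$, it follows that
$$\|e_i-e_l\|\le\frac{H'h_l}{1-r}\le\frac{H'}{1-r}\|x_i-x_l\|.$$
This is the second condition of (17).

The first condition is trivial if $i\le l$ or $l\ge N$. Otherwise put $\Delta=x_i-x_l$, so that $\|\Delta\|\ge h_l$. We show that each type contributes at most $\frac18\|\Delta\|^2$ in absolute value to $e_l^T\Delta=-\sum_{j\ge l}z_j^T\Delta$.

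For type (a), consider the numbers $z_j^Ts_{j+D}$. Choose their signs in decreasing order of $j$, each opposite to the sum of those already chosen. This does not change $M_0$, and each tail sum is then bounded in absolute value by its largest term. The contribution is zero unless $l+D<\min\{i,N\}$. In that case it is a difference of two tail sums, so its absolute value is at most $240h_lh_{l+D}$. On the other hand,
$$\|\Delta\|^2\ge h_l^2+Dh_{l+D}^2\ge2000\,h_lh_{l+D}.$$

Type (b) contributes at most $\frac18h_l\|\Delta\|$.

For type (c), $|z_j^T\Delta|\le\|z_j\|h_{j+D'}/(1-r)$. The total is at most $300r^{D'}h_l^2/(1-r)^3$, which is at most $\frac18h_l^2$ for large $D'$.

For type (d), $|z_j^T\Delta|\le\|z_j\|\,\|x_{j+1}\|=\|z_j\|h_j/R$. The total is at most $60T\sqrt{20T}\,h_l^2/R$, which is at most $\frac18h_l^2$ for large $R$.

Lemma 5 thus provides both pairs, with an $L>60$ independent of $N$. Put $\kappa_0=2L$.

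**Step 5: the error.** Since $h_0\ge120\|x_1\|$, the objective $f^\circ$ exists and Lemma 7 applies. It gives $u(x_N)=30$ and
$$u(x_0)\le30\|x_0\|^2\le30(1+R^2)^T\Big(1+\frac1{1-r^2}\Big).$$
The last expression does not depend on $N$, which proves the theorem. □

In this example $|\alpha_k|=15r^{2k}$ for $T\le k<N$, while $x_k$ remains at distance at least $1$ from the efficient set. A stopping test based on $|\alpha_k|$ can therefore be passed, for any tolerance, at a fixed distance from the solution.

**Remark 3** With one objective, exact line minimization and $B_0=I$, such an example is impossible. This follows from the trace and determinant argument of Nocedal and Yuan (1993).

The matrices $G_k=B_k/(\tau_0\cdots\tau_{k-1})$ have determinant one, so $\Psi_k=\operatorname{tr}G_k-n\ge0$. Each eigenvalue $\nu$ of $G_k$ satisfies $\nu-1-\ln\nu\le\Psi_k$, and thus lies in $[e^{-1-\Psi_k},2(1+\Psi_k)]$. If $\vartheta_k$ is the angle between $s_k$ and the negative gradient, then (3) gives
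$$\Psi_{k+1}\le\Psi_k+\frac{s_k^TG_ks_k}{\|s_k\|^2}\Big(\kappa-\frac1{\cos^2\vartheta_k}\Big).$$
A step with $\cos^2\vartheta_k\ge1/(2\kappa)$ multiplies $u$ by at most $1-1/(2\kappa^2)$, and $1+\Psi_k$ by at most $1+2\kappa$. Any other step decreases $\Psi_k$ by at least $e^{-1-\Psi_k}$. The number of iterations needed for relative accuracy $\delta$ is therefore bounded in terms of $\kappa$ and $\delta$ alone.

## 7 Discussion and conclusion

The table compares the worst-case values of $u(x_N)/u(x_0)$ under (2), over all dimensions. It refers to a fixed, sufficiently large $\kappa$ and $m\ge111$, and omits prefactors depending on $\kappa$.

| Method | Worst-case relative error |
|---|---|
| Steepest descent (Remark 2) | at most $\exp(-N/\kappa)$ |
| BFGS or H-BFGS with the Armijo rule | $\exp(-\Theta(N/m+\ln(N+1)))$ |
| SS-BFGS with the Armijo rule | does not tend to zero |

Additional objectives can thus slow these methods down, as Morovati et al. (2018) observed, but the worst-case loss does not come from the Armijo rule. For BFGS and H-BFGS, the average number of trials grows at most logarithmically with $m$, and the full factor $m$ already occurs when no trial is rejected. The loss arises because each matrix corrects itself only on average, while the subproblem (5) can be governed by a different poor matrix at every iteration. Self-scaling amplifies this effect enough to destroy every dimension-free bound.

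The objectives in our examples share a minimizer, but this is not essential. A finite run depends continuously on added linear terms, and (7) holds strictly in the examples. Small linear terms therefore make the objectives conflict while preserving both lower bounds up to a factor of two.

The dimension of the examples grows with $N$, and we impose no uniform bound on their third derivatives. They are consistent with eventual superlinear convergence on a fixed problem, and they do not describe typical performance. Several questions remain open: the sharp power of $\kappa$ in (12), the dependence on $m$ in a fixed dimension, and whether Theorem 3 holds for two, three or four objectives.

## References

Byrd RH, Nocedal J (1989) A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J Numer Anal 26:727–739

Chen J, Tang L, Yang X (2023) A Barzilai–Borwein descent method for multiobjective optimization problems. Eur J Oper Res 311:196–209

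Ding L, Jin Q, Yang J, Zhou B (2026) On the complexity of the BFGS method for smooth convex optimization without strong convexity. arXiv:2608.16009

Fliege J, Svaiter BF (2000) Steepest descent methods for multicriteria optimization. Math Methods Oper Res 51:479–494

Fliege J, Drummond LMG, Svaiter BF (2009) Newton's method for multiobjective optimization. SIAM J Optim 20:602–626

Jin Q, Jiang R, Mokhtari A (2024) Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. Adv Neural Inf Process Syst 37:16810–16851

Morovati V, Basirzadeh H, Pourkarimi L (2018) Quasi-Newton methods for multiobjective optimization problems. 4OR 16:261–294

Nesterov Y (2018) Lectures on convex optimization, 2nd edn. Springer, Cham

Nocedal J, Yuan Y (1993) Analysis of a self-scaling quasi-Newton method. Math Program 61:19–37

Oren SS, Luenberger DG (1974) Self-scaling variable metric (SSVM) algorithms, Part I. Manag Sci 20:845–862

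Povalej Ž (2014) Quasi-Newton's method for multiobjective optimization. J Comput Appl Math 255:765–777

Powell MJD (1976) Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: Cottle RW, Lemke CE (eds) Nonlinear programming. SIAM–AMS Proceedings, vol 9, pp 53–72

Prudente LF, Souza DR (2022) A quasi-Newton method with Wolfe line searches for multiobjective optimization. J Optim Theory Appl 194:1107–1140

Prudente LF, Souza DR (2024) Global convergence of a BFGS-type algorithm for nonconvex multiobjective optimization problems. arXiv:2307.08429

Qu S, Goh M, Chan FTS (2011) Quasi-Newton methods for solving multiobjective optimization. Oper Res Lett 39:397–399

Rodomanov A (2024) Global complexity analysis of BFGS. arXiv:2404.15051

Sampaio PR (2025) Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550

Tanabe H, Fukuda EH, Yamashita N (2023) Convergence rates analysis of a multiobjective proximal gradient method. Optim Lett 17:333–350

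Taylor AB, Hendrickx JM, Glineur F (2017) Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math Program 161:307–345

Zhang J, Xu C (2001) Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations. J Comput Appl Math 137:269–278
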